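# WHEN DO WEIGHTS FROM A DENSE NETWORK HELP? SHARP THRESHOLDS FOR WEIGHTED L₁ COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted $L_1$ compression trains a dense network and then penalizes each parameter by the reciprocal of its trained magnitude. We determine the value of such weights when the number $N$ of Gaussian samples is much smaller than the input dimension $d$. For a single $s$-sparse neuron we obtain the sharp recovery threshold for a general nonincreasing weight function. Convex weight functions never improve on the unweighted threshold $2s\log(d/s)$. Concave ones are never worse and can save a factor approaching two, which is optimal. For reciprocal weights and $s=d^{o(1)}$, the threshold is $(s+\|a\|_2\|1/a\|_2)\log(d/s)$, where $a$ lists the nonzero true parameters. For networks of any width we bound the number of true connections that survive compression, and we find the sharp threshold for local recovery. At every width, reciprocal weights can raise this threshold by an arbitrarily large factor.

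## 1 INTRODUCTION

A trained network seems to reveal which of its parameters matter. The weighted regularization method of Anonymous (n.d.) builds on this idea. It fits a dense model $\widehat W$ and then refits on the same data with the penalty $\sum_{j,k}|W_{jk}|/|\widehat W_{jk}|$. The accompanying theory fixes the network and lets $N\to\infty$.

That limit does not show whether the weights save any data. For a single neuron with noiseless labels, the dense model already equals the truth once $N\ge d$. We therefore ask: **when the dense model is underdetermined, do its weights make the sparse network easier to recover than plain $L_1$ regularization does?**

For $N\ll d$ and a single neuron, the answer is decided by the curvature of the function that turns trained magnitudes into weights. The usual choices $1/t$, $1/(t+\epsilon)$ and $t^{-p}$ curve the wrong way. This is so even though the rescaled dense model estimates the true nonzero parameters consistently.

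**Organizations.** Section 2 reviews earlier work. Sections 3 to 5 set out the model, the problem and the algorithm. Section 6 states the results and Section 7 evaluates them on examples. The proofs are in the appendix.

**Contributions.**

- We introduce an effective sparsity $\kappa_\omega$, defined through Jensen's inequality. It limits the true connections that a neuron can keep, for every choice of tuning parameters.
- For one neuron, we prove that exact recovery has the sharp threshold $2\kappa_\omega\log(d/s)$.
- We characterize the smooth weight functions that never help, and we find the largest possible gain.
- For every fixed width, we find the sharp threshold for local recovery and an unbounded gap between reciprocal and constant weights.

## 2 RELATED WORK

**Adaptive weights.** Reciprocal weights go back to the garrote (Breiman, 1995), the adaptive lasso (Zou, 2006) and reweighted $\ell_1$ minimization (Candès et al., 2008). Sufficient conditions for selection in high dimension are known for marginal, ridge and lasso initial estimates (Huang et al., 2008; Zhang et al., 2008; Zhou et al., 2009). Dinh & Ho (2020) treat networks of fixed size.

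With a *sparse* initial estimate from basis pursuit, reweighting preserves exact recovery (Gaïffas & Lecué, 2011) and can improve the threshold (Khajehnejad et al., 2011). Gaïffas & Lecué also give a sufficient condition for general weights, in which the $\ell_2$ norm of the weights on the support appears. Its constants are unspecified and it has no converse.

The closest work on *dense* initial estimates is Weng et al. (2013). In simulations with correlated designs, they find that reciprocal marginal weights can lose to the lasso. They propose leaving the strongest variables unpenalized, and our extremal concave weight is a continuous version of their rule. We know of no earlier sharp threshold for weights taken from a dense fit to the same data.

**Sharp recovery thresholds.** The unweighted threshold $2s\log(d/s)$ is due to Donoho & Tanner (2009). See Wainwright (2009) for the lasso and Chandrasekaran et al. (2012) for the Gaussian width method. Extensions to prior weights (Tanaka & Raymond, 2010; Flinth, 2015) take the weights to be independent of the design, whereas our results are driven by their dependence. Our upper bound uses an inexact dual certificate, as in Candès & Plan (2011). Our lower bound is related to the fact that a Gaussian polytope contains a large ball (Gluskin, 1988).

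## 3 RESEARCH MODEL

We use the network of Anonymous (n.d.) with the sigmoid activation $\phi$:
$$h(W;x)=\sum_{k=1}^K\phi(w_k^\top x),\qquad W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}.$$
The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_d)$ vectors with $N<d$. They form the rows of a matrix $X$, whose columns are denoted $X_j$. The labels are $y_n=h(W^*;x_n)$ for a deterministic teacher $W^*$. The empirical risk is
$$f_N(W)=\frac1{2N}\sum_{n}(h(W;x_n)-y_n)^2.$$

Let $S$ be the set of nonzero rows of $W^*$, and let $s=|S|\ge1$. Unmarked norms of vectors and matrices are Euclidean and operator norms. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## 4 PROBLEM FORMULATION

Since $N<d$, the risk $f_N$ has many minimizers, and training selects one. Gradient flow from zero converges to the matrix $\widehat W$ whose columns all equal
$$\widehat w=X^\top(XX^\top)^{-1}\big(b(x_n)\big)_{n\le N},\qquad b(x)=\phi^{-1}\big(h(W^*;x)/K\big) \tag{1}$$
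(Lemma A.1). For $K=1$, this is the projection of $w^*$ onto the span of the inputs. The projection shrinks coordinates by about $N/d$, so we put $U=(d/N)\widehat W$.

A *weight function* is a continuous nonincreasing map $\omega:[0,\infty)\to(0,\infty]$ that is finite and Lipschitz on $[t,\infty)$ for each $t>0$. Define
$$\|W\|_\omega=\sum_{j,k}\omega(|U_{jk}|)\,|W_{jk}|.$$
We consider only finite weights. For the models (1) studied below this is automatic, since by analyticity no entry of $U$ vanishes, almost surely.

The choice $\omega\equiv1$ is plain $L_1$. Up to a constant factor, $\omega(t)=1/t$ gives the weighted norm of Anonymous (n.d.), and $1/(t+\epsilon)$ gives its stabilized form. We seek the sample size at which $\|\cdot\|_\omega$ recovers $W^*$.

## 5 ALGORITHM DESIGN

**Algorithm 1** (Compression with a general weight function)

1. Train a dense model $\widehat W$ and form $\|\cdot\|_\omega$.
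2. With $\lambda\ge0$ and $\gamma>0$, solve one of
$$\min_W\ f_N(W)+\lambda\|W-\widehat W\|_F^2+\gamma\|W\|_\omega, \tag{2}$$
$$\min_W\ \|W\|_\omega\quad\text{subject to}\quad f_N(W)=0. \tag{3}$$

Problem (2), restricted to a ball around $\widehat W$, is the sparse recovery step of Anonymous (n.d.). Problem (3) is its noiseless form, corresponding to $\lambda=0$ and $\gamma\downarrow0$.

Call $W$ *stationary* if there are $\mu\in\mathbb R^N$ and $\theta\ge0$ such that
$$Q:=\frac1N\sum_n\mu_n\nabla_Wh(W;x_n)+\theta(\widehat W-W)\quad\text{satisfies}\quad Q_{jk}\in\omega(|U_{jk}|)\,\partial|W_{jk}| \tag{4}$$
for all $j,k$. Here $\partial|t|=\{\operatorname{sign}t\}$ for $t\ne0$, and $\partial|0|=[-1,1]$.

Local minimizers of (2) are stationary, with the multiplier of the ball absorbed into $\theta$. Local minimizers of (3) are stationary with $\theta=0$, because the constraints $h(W;x_n)=y_n$ have linearly independent gradients. A *compressed solution* is a stationary point for which either $\theta=0$ or every column has at most $N$ nonzero entries.

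## 6 THE THEORETICAL RESULTS

### 6.1 Effective sparsity

**Definition 6.1.** Let $a\in\mathbb R^s$ have nonzero entries. A vector $z\in[0,\infty)^s$ is *admissible* for $a$ if
$$\sum_i z_i\,\omega(|a_i|)\ \ge\ \omega\Big(\sum_i z_i|a_i|\Big).$$
The *effective sparsity* is $\kappa_\omega(a)=\max\{\|z\|^{-2}: z\text{ admissible}\}$.

The admissible set is closed, contains the coordinate vectors and excludes zero, so the maximum exists.

**Proposition 6.1** (Curvature decides). *Let $I=[\min_i|a_i|,\max_i|a_i|]$.*

1. *We have $\kappa_1(a)=s$ and $\kappa_{1/t}(a)=\frac12\big(s+\|a\|\,\|1/a\|\big)$, where $1/a$ is taken entrywise.*
2. *If $\omega$ is convex on $I$, then $\kappa_\omega(a)\ge s$. If $\omega$ is concave on $I$, then $\kappa_\omega(a)\le s$. The inequality is strict when $I$ is nondegenerate and the convexity or concavity is strict.*
3. *Always $\kappa_\omega(a)\ge s/2$. The constant $1/2$ is optimal, even among functions concave on $[0,\max_i|a_i|]$.*

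**Proof.** See Appendix A.2.

In particular, a twice continuously differentiable weight function satisfies $\kappa_\omega(a)\ge s$ for all $s$ and $a$ if and only if it is convex.

### 6.2 How many true connections can survive

**Assumption 6.1.** Column $k$ of $\widehat W$ lies in $\operatorname{span}(w^0,x_1,\dots,x_N)$, where $w^0\sim\mathcal N(0,\sigma_0^2I_d)$ is independent of $X$ and $\sigma_0\ge0$.

This covers gradient descent and SGD from zero or Gaussian initialization, with any momentum, weight decay or stopping rule. It does not cover coordinatewise preconditioning such as Adam.

**Theorem 6.1** (Capacity of a neuron). *Let $s=o(N)$ and $N=o(d)$. Fix $k$ and $\varepsilon>0$. W.h.p., the following holds simultaneously for all $\widehat W$ satisfying Assumption 6.1, all weight functions and all compressed solutions $W$. If the products $W_{ik}\widehat W_{ik}$ are nonzero and have a common sign on a nonempty set $T\subseteq S$, then*
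$$\kappa_\omega\big((U_{ik})_{i\in T}\big)\le\frac{(1+\varepsilon)N}{2\log(d/N)}.$$
*For convex $\omega$, the same bound therefore holds for $|T|$.*

**Proof.** Otherwise some input coordinate imitates a combination of the surviving ones and violates (4). See Appendix A.3.

**Remark 6.1.** The proof uses only that column $k$ of $\nabla_Wh(W;x)$ is a multiple of $x$. It applies to the fully connected first layer of any differentiable network, with any differentiable loss and any labels.

### 6.3 The sharp threshold for one neuron

**Theorem 6.2** (Exact recovery). *Let $K=1$ and $s=o(d)$, and use the dense model (1). Fix $\omega$ and $B\ge1$, and suppose that $1/B\le|w_i^*|\le B$ on $S$. Suppose that*
$$\frac{N}{2\kappa_\omega(w_S^*)\log(d/s)}\to c\in(0,\infty).$$

1. *If $c<1$, there is $\eta>0$ such that w.h.p. every compressed solution $w$ has $w_iw_i^*\le0$ for at least $\eta s$ indices $i\in S$.*
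2. *If $c>1$, and either $\omega$ is Lipschitz on $[0,\infty)$ or $s=d^{o(1)}$, then w.h.p. $w^*$ is the unique global minimizer of (3).*

**Proof.** Part 1 follows from Theorem 6.1, and part 2 from a dual certificate. See Appendix A.4.

Below the threshold, a fixed fraction of the true connections is pruned or reversed, so further pruning cannot repair the error. For $\omega(t)=1/t$ and $s=d^{o(1)}$, the threshold is
$$N\sim\big(s+\|w_S^*\|\,\|1/w_S^*\|\big)\log(d/s).$$
By Cauchy–Schwarz this is at least $2s\log(d/s)$, with equality only when all true magnitudes coincide.

**Remark 6.2.** Tuning a convex weight function on the data, for example through its stabilizer $\epsilon$, cannot beat plain $L_1$ either. Take $N\sim2cs\log(d/s)$ with $c<1$. By (7) below, the dense model has only $o_P(s)$ wrong signs on $S$. Theorem 6.1 then allows at most $(c+o_P(1))s$ true connections to survive with the correct sign.

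**Remark 6.3.** An identity suggests why curvature matters. For $K=1$, the vector $u=(d/N)\widehat w$ lies in the row space of $X$, so $\langle u,w\rangle$ is the same for all interpolants $w$. Linear weights $1-\alpha|u_j|$ give the penalty $\|w\|_1-\alpha\langle u,w\rangle$ whenever the signs of $w$ agree with those of $u$. On such interpolants, linear weights only shift the objective by a constant.

### 6.4 The sharp threshold at any width

Now fix $K$, $s$ and the nonzero rows of $W^*$, and let $d\to\infty$. Regard $b$ and $\psi_k(x)=\phi'(w_k^{*\top}x)$ as elements of $L^2=L^2(\mathbb R^S,\mathcal N(0,I))$. Let $\mathsf x_i$ be the coordinate functions, and put $m_i=\langle \mathsf x_i,b\rangle$.

**Assumption 6.2.** The functions $\mathsf x_i\psi_k$ ($i\in S$, $k\le K$) are linearly independent, and $m_i\neq0$ for $i\in S$.

Let $\mathcal M$ be the set of measurable functions $\mu$ such that $\mu\psi_k\in L^2$ and $\langle\mu\psi_k,\mathsf x_i\rangle\in\omega(|m_i|)\,\partial|W^*_{ik}|$ for all $i\in S$ and $k\le K$. With $\sup\emptyset=0$, define
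$$\Lambda_\omega(f)=\sup\big\{\|g\|^{-2}: g\in L^2,\ |\langle g,f\rangle|\ge\omega(|\langle g,b\rangle|)\big\},\qquad \kappa^*_\omega=\inf_{\mu\in\mathcal M}\max_k\Lambda_\omega(\mu\psi_k).$$
Linear independence makes $\mathcal M$ nonempty, so $\kappa_\omega^*$ is finite. Testing with $g=\mathsf x_i$ at a nonzero entry of $W^*$ shows that $\kappa^*_\omega\ge1$.

**Theorem 6.3** (Local recovery). *Fix $\omega$, use the dense model (1), and let Assumption 6.2 hold. Suppose that $N/(2\log d)\to c\in(0,\infty)$. If $c>\kappa^*_\omega$, then w.h.p. $W^*$ is a strict local minimizer of (3). If $c<\kappa^*_\omega$, then w.h.p. it is not a local minimizer.*

**Proof.** We pass to the limit in (4). See Appendix A.5.

**Corollary 6.1** (Unbounded loss at every width). *Fix $K\ge1$. Let $w_1^*=e_1+\eta e_{K+1}$ and $w_k^*=e_k$ for $2\le k\le K$. For all small $\eta>0$, Assumption 6.2 holds and*
$$\kappa_1^*\le C_K,\qquad \kappa^*_{1/t}\ge\frac1{2\eta},$$
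*where $C_K$ does not depend on $\eta$.*

**Proof.** See Appendix A.6.

## 7 EXAMPLES

**Two magnitudes.** Let $K=1$ and $s=d^{o(1)}$. Let half of the true magnitudes equal $1$ and the other half equal $\eta$. Table 1 evaluates the formulas above, with no simulation. The last row is the bound for the concave ramp of Appendix A.2 as its width tends to zero. This ramp is tuned to the largest magnitude.

Table 1: Recovery thresholds in units of $s\log(d/s)$.

| Weights | $\eta=1/2$ | $\eta=1/10$ | $\eta=1/100$ |
|---|---|---|---|
| Constant | 2 | 2 | 2 |
| Reciprocal | 2.25 | 6.05 | 51.005 |
| Concave ramp (upper bound) | 1.25 | 1.01 | 1.0001 |

If only an upper bound $B$ on the magnitudes is known, one can take $\omega(t)=\max\{1-t^2/(2B^2),\,1/2\}$. This gives $\kappa_\omega\le s$ for every such teacher, with strict inequality unless all magnitudes coincide.

**Mild compression.** Reciprocal weights can help when $N$ is close to $d$. Let $K=1$ and $N=d-1$. Let $w^*$ equal $0$ on a set $Z$ and $1$ elsewhere, with $1\ll|Z|\ll\sqrt d$. The kernel of $X$ is spanned by a standard Gaussian vector $g$, and $\widehat w=w^*-\alpha g$ with $\alpha=O_P(d^{-1/2})$. Weights $\omega_j$ recover $w^*$ uniquely if and only if
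$$\Big|\sum_{i\notin Z}\omega_ig_i\Big|<\sum_{j\in Z}\omega_j|g_j|.$$
For constant weights the two sides have orders $\sqrt d$ and $|Z|$, so recovery fails w.h.p. For $\omega_j=1/|\widehat w_j|$ they are $O_P(\sqrt d)$ and $|Z|/|\alpha|$, so it succeeds w.h.p.

## 8 CONCLUSION

For a single neuron with few samples, the curvature of the weight function decides whether a dense fit helps sparse recovery. Reciprocal weights can lose an arbitrary factor, and no fixed weight function gains more than a factor of two. The capacity bound and the unbounded loss persist at every width.

For $K>1$, our sharp threshold concerns local recovery after zero initialization, and we do not claim that convex weights are worse for every teacher. Correlated inputs are not treated. The weighted nuclear norm has no analogous threshold for $N<d$, since projecting $W^*$ onto the span of the inputs preserves the fit and increases no singular value.

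## REFERENCES

Anonymous. Weighted regularization method for efficient neural network compression. Manuscript under review, n.d.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

L. Breiman. Better subset regression using the nonnegative garrote. *Technometrics*, 1995.

E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

E. Candès, M. Wakin, and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 2008.

V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

V. Dinh and L. Ho. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020.

D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

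A. Flinth. Optimal choice of weights for sparse recovery with prior information. arXiv:1506.09054, 2015.

S. Gaïffas and G. Lecué. Weighted algorithms for compressed sensing and matrix completion. arXiv:1107.1638, 2011.

E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mat. Sbornik*, 1988.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

J. Huang, S. Ma, and C.-H. Zhang. Adaptive Lasso for sparse high-dimensional regression models. *Statistica Sinica*, 2008.

M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.

T. Tanaka and J. Raymond. Optimal incorporation of sparsity information by weighted $\ell_1$ optimization. arXiv:1001.1873, 2010.

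R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

H. Weng, Y. Feng, and X. Qiao. Regularization after retention in ultrahigh dimensional linear regression models. arXiv:1311.5625, 2013.

J. Zhang, X. J. Jeng, and H. Liu. Some two-step procedures for variable selection in high-dimensional linear regression. arXiv:0810.1644, 2008.

S. Zhou, S. van de Geer, and P. Bühlmann. Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515, 2009.

H. Zou. The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 2006.

## A APPENDIX

### A.1 Preliminary

We use three published facts.

**(F1)** (Vershynin, 2010, Corollary 5.35.) Let $n\ge p$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$. In particular, $\|d(XX^\top)^{-1}-I\|=O_P(\sqrt{N/d})$ when $N=o(d)$.

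**(F2)** (Gordon, 1988.) Let $A$ be a closed subset of the unit sphere, and let $g\sim\mathcal N(0,I_d)$. With probability at least $1-e^{-t^2/2}$,
$$\min_{\Delta\in A}\|X\Delta\|\ge\sqrt{N-1}-\mathbb E\max_{\Delta\in A}\langle g,\Delta\rangle-t.$$

**(F3)** (The relative Vapnik–Chervonenkis inequality; see Boucheron et al., 2005, Theorem 5.1.) Let $P_d$ be the empirical measure of $d$ independent draws from $P$, and let $\mathcal A$ be a class of sets with growth function $\mathbb S$. With probability at least $1-4\mathbb S(2d)e^{-dt^2/4}$, every $A\in\mathcal A$ satisfies $P_d(A)\ge P(A)-t\sqrt{P(A)}$.

Also, if $Y\ge0$ satisfies $\mathbb P(Y>t)\le e^{-t^2/(2\sigma^2)}$ for all $t\ge0$, then integrating the tail gives
$$\mathbb E(Y-r)_+^2\le2\sigma^2e^{-r^2/(2\sigma^2)}\qquad(r\ge0). \tag{5}$$

**Lemma A.1.** *If $X$ has full row rank, gradient flow on $f_N$ from zero converges to (1).*

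**Proof.** By symmetry, all columns equal a single vector $w$, which stays in the row space of $X$. Put $z=Xw$ and $b_n=b(x_n)$. Then
$$\frac{\mathrm d}{\mathrm dt}\frac{\|w-\widehat w\|^2}2=-\frac KN\sum_n\phi'(z_n)\big(\phi(z_n)-\phi(b_n)\big)(z_n-b_n)\le0.$$
The trajectory is therefore bounded, and $\phi'$ is bounded below on the relevant compact interval. So the derivative is at most a negative constant times $\|X(w-\widehat w)\|^2$. Since $X$ is injective on its row space, $w\to\widehat w$. ∎

The next lemma is uniform over $\alpha$, $\beta$ and $\omega$. This is what allows the weights to depend on the data.

**Lemma A.2.** *Let $G$ be an $n\times d$ standard Gaussian matrix, with $n\to\infty$ and $\ell=\log(d/n)\to\infty$. Fix $\varepsilon\in(0,1)$. W.h.p., the following holds for all $\alpha,\beta\in\mathbb R^n$ and all weight functions. If $|G_j^\top\alpha|\le\omega(|G_j^\top\beta|)$ for all but at most $n$ columns $G_j$, then*
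$$|\xi^\top\alpha|<\omega(|\xi^\top\beta|)\qquad\text{whenever }\|\xi\|^2\le2(1-\varepsilon)\ell.$$

**Proof.** Put $p=e^{-(1-\varepsilon/2)\ell}$, so that $dp=ne^{\varepsilon\ell/2}$. By Sauer's lemma, the class of intersections of two open half-spaces in $\mathbb R^n$ satisfies $\log\mathbb S(2d)\le2(n+1)(\ell+2)$. Apply (F3) with $t=\sqrt p/2$. W.h.p., every such set of Gaussian measure at least $p$ contains at least $dp/2>n$ columns.

The case $\alpha=0$ is trivial. Otherwise choose orthonormal vectors $e,e'$ such that $\beta$ is a multiple of $e$ and $\alpha$ is a nonnegative combination of $e$ and $e'$. Consider the quadrant
$$A=\{g: g^\top e>|\xi^\top e|,\ \ g^\top e'>|\xi^\top e'|\}.$$
Integrating over the unit square at its corner shows that its measure is at least $(2\pi)^{-1}e^{-(\|\xi\|+\sqrt2)^2/2}$. This is at least $p$ for large $\ell$. Hence $A$ contains a column $G_j$ that satisfies the hypothesis.

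For this column, $|G_j^\top\beta|\ge|\xi^\top\beta|$ and $G_j^\top\alpha>|\xi^\top\alpha|$. Therefore
$$|\xi^\top\alpha|<\omega(|G_j^\top\beta|)\le\omega(|\xi^\top\beta|).\qquad∎$$

### A.2 The proof of Proposition 6.1

We may assume that $a_i>0$. Put $v_i=\omega(a_i)$.

**Part 1.** For $\omega\equiv1$, admissibility means $\sum_i z_i\ge1$, which gives $\kappa_1=s$. For $\omega(t)=1/t$, it means $\langle z,a\rangle\langle z,v\rangle\ge1$. The maximum of this quadratic form on the unit sphere is $\frac12(\langle a,v\rangle+\|a\|\|v\|)$. It is attained in the nonnegative direction $a/\|a\|+v/\|v\|$. Finally, $\langle a,v\rangle=s$.

**Part 2.** If $\omega$ is convex on $I$, then $z=(1/s,\dots,1/s)$ is admissible by Jensen's inequality. In the strict case, a slightly smaller multiple of $z$ is also admissible.

Now let $\omega$ be concave on $I$, and let $z$ be admissible. If $\|z\|_1<1$, the probability vector $p=z/\|z\|_1$ satisfies
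$$\langle p,v\rangle>\langle z,v\rangle\ge\omega(\langle z,a\rangle)\ge\omega(\langle p,a\rangle),$$
which contradicts Jensen's inequality. So $\|z\|_1\ge1$ and $\|z\|^2\ge1/s$. Equality forces $z=(1/s,\dots,1/s)$, which is not admissible in the strict case.

**Part 3.** Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(a,v)$. Its trace is at most $2$, so $\|\Pi e_i\|^2\le2/s$ for some $i$. Let $z$ be the entrywise absolute value of $\Pi e_i$. Then $\langle z,a\rangle\ge a_i$ and $\langle z,v\rangle\ge v_i=\omega(a_i)$, so $z$ is admissible.

For optimality, let half of the $a_i$ equal $1$ and the other half equal $\eta<1$. Take $0<\tau\le1-\eta$. Let $\omega$ equal $1$ on $[0,1-\tau]$, fall linearly to $\omega(1)=\tau$, and stay constant afterwards. An admissible $z$ has $\langle z,a\rangle\ge1-\tau$ or $\langle z,v\rangle\ge1$. By Cauchy–Schwarz,
$$\kappa_\omega(a)\le\frac s2\max\Big\{\frac{1+\eta^2}{(1-\tau)^2},\ 1+\tau^2\Big\}.$$
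Now let $\tau,\eta\to0$. ∎

### A.3 The proof of Theorem 6.1

Append the row $(w^0)^\top/\sigma_0$ to $X$, or an independent Gaussian row if $\sigma_0=0$. This gives a standard Gaussian matrix $G$ with $N+1$ rows. Fix a small $\varepsilon'>0$. W.h.p., Lemma A.2 holds for $G$ with parameter $\varepsilon'$, and $\|G_S\|^2\le(1+\varepsilon')N$ by (F1).

Let $u$, $w$ and $Q_k$ be the $k$-th columns of $U$, $W$ and $Q$. By Assumption 6.1 and (4), there are $\alpha$ and $\beta$ with
$$u=G^\top\beta,\qquad Q_k+\theta w=G^\top\alpha.$$
Whenever $\theta w_j=0$, we have $|G_j^\top\alpha|\le\omega(|G_j^\top\beta|)$. This covers all but at most $N$ indices.

Let $z$ be admissible for $u_T$, and put $\xi=\sum_{i\in T}z_i\operatorname{sign}(w_i)G_i$. The common sign on $T$ gives $|\xi^\top\beta|=\sum_Tz_i|u_i|$. Moreover,
$$\xi^\top\alpha=\sum_Tz_i\big(\omega(|u_i|)+\theta|w_i|\big)\ge\omega(|\xi^\top\beta|).$$
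Lemma A.2 now forces
$$2(1-\varepsilon')\log\frac d{N+1}<\|\xi\|^2\le(1+\varepsilon')N\|z\|^2.$$
Taking $\varepsilon'$ small proves the bound. The claim for convex $\omega$ follows from Proposition 6.1. ∎

### A.4 The proof of Theorem 6.2

Write $L=\log(d/s)$, $\kappa=\kappa_\omega(w_S^*)$, $a_i=|w_i^*|$ and $v_i=\omega(a_i)$. The constants $C,C'$ depend only on $B$ and $\omega$.

**Step 1: Scales.** Let $z$ attain $\kappa$. Proposition 6.1 gives $\|z\|^2\le2/s$, so $\|z\|_1\le2$ and $\langle z,a\rangle\le2B$. Admissibility then gives, in turn,
$$\langle z,v\rangle\ge\omega(2B),\qquad\|z\|_1\ge\frac{\omega(2B)}{\omega(1/B)},\qquad\langle z,a\rangle\ge t_1:=\frac{\omega(2B)}{B\,\omega(1/B)}. \tag{6}$$
Thus $s/2\le\kappa\le Cs$ and $N\asymp sL$. It follows that $s=o(N)$, $N=o(d)$ and $\log(d/N)\sim L$.

**Step 2: The dense model.** Let $u=(d/N)\widehat w$ and $\tilde u=X^\top Xw^*/N$. Then $u-\tilde u=X^\top e$, where
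$$e=N^{-1}\big(d(XX^\top)^{-1}-I\big)Xw^*,\qquad\|e\|=O_P(\sqrt{s/d}).$$
Since $\|X_S^\top X_S/N-I\|=o_P(1)$ by (F1), we obtain
$$\|u_S-\tilde u_S\|=O_P(\sqrt{Ns/d}),\qquad\|u_S-w_S^*\|=o_P(\sqrt s). \tag{7}$$

A union bound in (F1), over at most $e^{s(L+1)}$ sets, gives $\max_{|J|\le s}\|X_J\|=O_P(\sqrt N)$. Split any vector $g$ into blocks of $s$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|g\|+\|g\|_1/\sqrt s$. Hence
$$\|Xg\|\le O_P(\sqrt N)\big(\|g\|+\|g\|_1/\sqrt s\big).$$
Take $g_j=\operatorname{sign}(u_j-\tilde u_j)|\Delta_j|$. Uniformly in $\Delta\in\mathbb R^d$,
$$\sum_j|u_j-\tilde u_j||\Delta_j|=e^\top Xg\le o_P(1)\big(\sqrt s\|\Delta\|+\|\Delta\|_1\big). \tag{8}$$

**Step 3: Failure for $c<1$.** Fix a small $\eta<1/(2B)$. Suppose that a compressed solution has $w_iw_i^*\le0$ for fewer than $\eta s$ indices in $S$. Put
$$T=\{i\in S: w_iw_i^*>0,\ |u_i-w_i^*|\le\eta\}.$$
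Then $w_iu_i>0$ on $T$. By (7), $|S\setminus T|\le2\eta s$ on an event of high probability that does not depend on $w$.

The vector $z$ from Step 1 has $\|z_{S\setminus T}\|_1\le2\sqrt\eta$ by Cauchy–Schwarz. Consequently,
$$\sum_Tz_i|u_i|\ge\langle z,a\rangle-C\sqrt\eta,\qquad\sum_Tz_i\omega(|u_i|)\ge\langle z,v\rangle-C\sqrt\eta.$$
By (6), multiplying $z_T$ by $1+C'\sqrt\eta$ raises these sums to at least $\langle z,a\rangle$ and $\langle z,v\rangle$. Since $\omega$ is nonincreasing, the resulting vector is admissible for $u_T$. Thus $\kappa_\omega(u_T)\ge\kappa/(1+C'\sqrt\eta)^2$.

Theorem 6.1 gives $\kappa_\omega(u_T)\le(1+\varepsilon)(c+o(1))\kappa$. The two bounds contradict each other for small $\eta$ and $\varepsilon$.

**Step 4: The kernel of $X$.** From now on $c>1$, so eventually $N\ge sL$. Let $A=\{\Delta:\|\Delta\|=1,\ \|\Delta_{S^c}\|_1\le\sqrt s/2\}$. Truncate the coordinates of $g$ outside $S$ at level $\sqrt{2L}$, and bound the excess by (5). This gives
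$$\mathbb E\max_{\Delta\in A}\langle g,\Delta\rangle\le\sqrt s+\sqrt{sL/2}+\sqrt{2s}\le\big(2^{-1/2}+o(1)\big)\sqrt N.$$
By (F2), w.h.p. $A$ misses $\ker X$. Then every $\Delta\in\ker X$ satisfies
$$\sqrt s\|\Delta\|\le2\|\Delta_{S^c}\|_1,\qquad\|\Delta\|_1\le3\|\Delta_{S^c}\|_1. \tag{9}$$

**Step 5: Success for Lipschitz $\omega$.** Choose $\eta\in(0,1)$ with $(1+\eta)^4<c$, and put $r^2=1/((1+\eta)^3\kappa)$. Let $\bar v_i=\operatorname{sign}(w_i^*)v_i$. For $\zeta\in\mathbb R^S$, define
$$F(\zeta)=\omega(|\langle\zeta,w_S^*\rangle|)-|\langle\zeta,\bar v\rangle|.$$

If $\|\zeta\|\le r$, the vector $((1+\eta)|\zeta_i|)_i$ is too short to be admissible. Hence $(1+\eta)|\langle\zeta,\bar v\rangle|<\omega(|\langle\zeta,w_S^*\rangle|)$. Since also $|\langle\zeta,w_S^*\rangle|\le2B$, we get
$$F(\zeta)\ge\delta:=\frac{\eta}{1+\eta}\,\omega(2B).$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(w_S^*,\bar v)$. The function $F$ is $C\sqrt s$-Lipschitz and depends only on $\Pi\zeta$. So for every $\zeta$,
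$$F(\zeta)\ge\delta-C\sqrt s\,(\|\Pi\zeta\|-r)_+. \tag{10}$$

Our certificate is $q=X^\top X_S\bar v/N$. For $j\notin S$, put $\zeta_j=X_S^\top X_j/N$. Then $\omega(|\tilde u_j|)-|q_j|=F(\zeta_j)$.

Condition on $X_S$, which w.h.p. satisfies $\|X_S\|^2\le(1+\eta)N$. Each $\Pi\zeta_j$ is then a centered Gaussian vector in dimension at most two, with covariance at most $\sigma^2I$, where $\sigma^2=(1+\eta)/N$. Its norm satisfies the hypothesis of (5), and eventually $r^2/(2\sigma^2)\ge L$. Therefore
$$\mathbb E\Big[\sum_{j\notin S}(\|\Pi\zeta_j\|-r)_+^2\ \Big|\ X_S\Big]\le2\sigma^2de^{-L}\le\frac{4s}N\to0. \tag{11}$$
On the support, (7) and (F1) give
$$\sum_{i\in S}\big(\operatorname{sign}(w_i^*)\omega(|u_i|)-q_i\big)^2=o_P(s). \tag{12}$$

The feasible points of (3) are $w^*+\Delta$ with $\Delta\in\ker X$, and these satisfy $\langle q,\Delta\rangle=0$. Uniformly over such $\Delta$,
$$\begin{aligned}\|w^*+\Delta\|_\omega-\|w^*\|_\omega&\ge\sum_{i\in S}\big(\operatorname{sign}(w_i^*)\omega(|u_i|)-q_i\big)\Delta_i+\sum_{j\notin S}\big(\omega(|u_j|)-|q_j|\big)|\Delta_j|\\&\ge\delta\|\Delta_{S^c}\|_1-o_P(1)\big(\sqrt s\|\Delta\|+\|\Delta\|_1\big).\end{aligned}$$
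The second inequality uses (8) to replace $u_j$ by $\tilde u_j$ outside $S$, followed by (10)–(12) and Cauchy–Schwarz. By (9), w.h.p. the last expression is positive for every nonzero $\Delta\in\ker X$.

**Step 6: Success for general $\omega$ when $s=d^{o(1)}$.** Put $\bar\omega(t)=\omega(\max\{t,t_1/2\})$. This is a Lipschitz weight function with $\bar\omega\le\omega$. Since $t_1\le1/B$, the bounds (6) hold for both functions with the same $t_1$. An optimal $z$ for either function is therefore admissible for the other, and $\kappa_{\bar\omega}(a)=\kappa$.

For $i\in S$, the difference $\tilde u_i-w_i^*$ is an average of $N$ independent centered variables of sub-exponential norm $O(\sqrt s)$. For each fixed $t>0$, Bernstein's inequality bounds $\mathbb P(|\tilde u_i-w_i^*|>t)$ by $2e^{-c_tL}$, with $c_t>0$. Since $\log s=o(L)$ and $Ns=o(d)$, a union bound and (7) give $\|u_S-w_S^*\|_\infty=o_P(1)$.

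Thus $\|\cdot\|_\omega\ge\|\cdot\|_{\bar\omega}$, and w.h.p. equality holds at $w^*$. Step 5, applied to $\bar\omega$, completes the proof. ∎

### A.5 The proof of Theorem 6.3

Identify a function with the vector of its $N$ sample values. Write $\langle f,g\rangle_N=N^{-1}\sum_nf_ng_n$, with corresponding norm $\|\cdot\|_N$. Note that $b\in L^2$, because $|b(x)|\le\max_k|w_k^{*\top}x|$.

Every column of $U$ has entries $u_j=\langle X_j,\beta\rangle_N$, where $\beta=d(XX^\top)^{-1}b$. By (F1), $\|\beta-b\|_N=o_P(1)$. Since $N\asymp\log d$, w.h.p. $\max_j\|X_j\|_N$ is bounded by a constant. Hence, in probability,
$$\max_j|u_j-\langle X_j,b\rangle_N|\to0,\qquad u_S\to m. \tag{13}$$
At $W^*$ with $\theta=0$, the matrix in (4) has entries $Q_{jk}=\langle X_j,\mu\psi_k\rangle_N$.

**Step 1: The case $c>\kappa^*_\omega$.** Choose $\mu\in\mathcal M$ with $\Lambda_\omega(\mu\psi_k)<c$ for all $k$. Let $\Gamma_k$ be the Gram matrix of the pair $(\mu\psi_k,b)$. By the definition of $\Lambda_\omega$, the compact set
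$$\mathcal E_k=\big\{(\langle g,\mu\psi_k\rangle,\langle g,b\rangle):\|g\|^2\le1/c\big\}=\big\{\Gamma_k^{1/2}\zeta:\zeta\in\mathbb R^2,\ \|\zeta\|^2\le1/c\big\}$$
lies in the open set $\{(q,t):|q|<\omega(|t|)\}$.

Fix $k$ and condition on $X_S$. For $j\notin S$, the pairs $(\langle X_j,\mu\psi_k\rangle_N,\langle X_j,b\rangle_N)$ are distributed as $\Gamma_{k,N}^{1/2}\zeta_j/\sqrt N$. Here the $\zeta_j$ are independent $\mathcal N(0,I_2)$ vectors, and the empirical Gram matrix $\Gamma_{k,N}$ tends to $\Gamma_k$ in probability. Also $\max_j\|\zeta_j\|^2/N\le1/c+o_P(1)$. By (13), all pairs $(Q_{jk},u_j)$ with $j\notin S$ are therefore within $o_P(1)$ of $\mathcal E_k$. So there is a fixed $\delta>0$ such that w.h.p.
$$|Q_{jk}|\le\omega(|u_j|)-\delta\qquad(j\notin S,\ k\le K).$$

Next we correct the rows in $S$. Fix a small $\tau>0$. W.h.p. the empirical Gram matrix of the functions $\mathsf x_i\psi_k$ has a bounded inverse. We can therefore add a linear combination of these functions to $\mu$ so that, for $i\in S$,
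$$Q_{ik}=\begin{cases}\operatorname{sign}(W^*_{ik})\,\omega(|u_i|),&W^*_{ik}\ne0,\\(1-\tau)\langle\mu\psi_k,\mathsf x_i\rangle,&W^*_{ik}=0,\end{cases}$$
where the right side uses the original $\mu$. The coefficients of the combination are $O(\tau)+o_P(1)$. Every other entry of $Q$ thus changes by $O(\tau)+o_P(1)$, uniformly. For small $\tau$, w.h.p. (4) holds with a margin $\delta'>0$ on the set $Z$ of zero entries of $W^*$.

Fix such a sample, and let $J$ be the Jacobian of $(h(W;x_n))_n$ at $W^*$. If $W^*+\Delta$ is feasible, then $J\Delta=O(\|\Delta\|_F^2)$, and so $\langle Q,\Delta\rangle=O(\|\Delta\|_F^2)$. The invertible Gram matrix makes $J$ injective on matrices supported outside $Z$. Hence $\|\Delta\|_F=O(\|\Delta_Z\|_1)$ for small feasible $\Delta$. It follows that
$$\|W^*+\Delta\|_\omega-\|W^*\|_\omega\ge\langle Q,\Delta\rangle+\delta'\|\Delta_Z\|_1>0$$
for all small feasible $\Delta\ne0$.

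**Step 2: The case $c<\kappa^*_\omega$.** Suppose that, along a subsequence, $W^*$ is a local minimizer with probability bounded away from zero. Choose $\varepsilon,\rho>0$ with $1/\kappa^*_\omega<\rho^2<(1-\varepsilon)/c$.

Put $\Psi=\sum_k\psi_k$ and $\pi_k=\psi_k/\Psi\in(0,1]$. Let $\mathcal G$ be a countable rational vector space of functions that is dense in $L^2$, contains $b$ and the $\mathsf x_i$, and is closed under multiplication by each $\pi_k$. By the law of large numbers and a diagonal argument, we can choose one sample for each $d$ in a subsequence so that:

- $W^*$ satisfies (4) with $\theta=0$ and some multiplier $\mu^{(d)}$;
- the conclusion of Lemma A.2 holds for $X$;
- $\|\beta-b\|_N\to0$, and $\langle g,g'\rangle_N\to\langle g,g'\rangle$ for all $g,g'\in\mathcal G$.

Put $f_k^{(d)}=\mu^{(d)}\psi_k$. Apply Lemma A.2 to the vectors $f_k^{(d)}/N$ and $\beta/N$. For large $d$ it gives
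$$|\langle\xi,f_k^{(d)}\rangle_N|<\omega(|\langle\xi,\beta\rangle_N|)\qquad\text{whenever }\|\xi\|_N\le\rho. \tag{14}$$

If $f=f_k^{(d)}$ is nonzero, take $\xi=\frac\rho2(\beta/\|\beta\|_N\pm f/\|f\|_N)$, with the sign chosen so that $\pm\langle\beta,f\rangle_N\ge0$. Then (14) yields $\frac\rho2\|f\|_N<\omega(\frac\rho2\|\beta\|_N)$. Since $\|\beta\|_N\to\|b\|>0$, the vectors $\nu^{(d)}=\sum_kf_k^{(d)}$ are bounded in $\|\cdot\|_N$.

Along a further subsequence, $\langle\nu^{(d)},g\rangle_N$ converges for every $g\in\mathcal G$. The limit is rationally linear in $g$ and bounded by a constant times $\|g\|$. It therefore equals $\langle\nu,g\rangle$ for some $\nu\in L^2$. Put $\mu=\nu/\Psi$, so that $\mu\psi_k=\pi_k\nu\in L^2$. Since $f_k^{(d)}=\pi_k\nu^{(d)}$, we have
$$\langle f_k^{(d)},g\rangle_N\to\langle\mu\psi_k,g\rangle\qquad(g\in\mathcal G).$$
Taking $g=\mathsf x_i$ and using (4) shows that $\mu\in\mathcal M$.

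By (14), continuity and density, $|\langle g,\mu\psi_k\rangle|\le\omega(|\langle g,b\rangle|)$ for every $g\in L^2$ with $\|g\|<\rho$. Applying this to a slightly larger multiple of $g$ shows that the inequality is strict. Thus $\max_k\Lambda_\omega(\mu\psi_k)\le\rho^{-2}<\kappa^*_\omega$, a contradiction. ∎

### A.6 The proof of Corollary 6.1

Let $H(\eta)$ be the Gram matrix of the functions $\mathsf x_i\psi_k$, for $i\le K+1$ and $k\le K$. It is continuous in $\eta$. We first show that $H(0)$ is positive definite.

Suppose that $\sum_k\ell_k(\mathsf x)\phi'(\mathsf x_k)\equiv0$ for linear forms $\ell_k$. Fix $k$ and a point $\mathsf x$. Add $t$ to each coordinate $l\le K$ with $l\ne k$, and let $t\to\infty$. The terms with $l\neq k$ decay exponentially. So $\ell_k$, which is affine in $t$, tends to zero and must vanish at $t=0$. Hence $\ell_k\equiv0$.

It follows that $\lambda_{\min}(H(\eta))$ is bounded below for small $\eta$. For $\omega\equiv1$, take $\mu=\sum_{i,k}\chi_{ik}\mathsf x_i\psi_k$ with $\chi=H(\eta)^{-1}\operatorname{sign}(W_S^*)$. Then $\mu\in\mathcal M$, and
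$$\Lambda_1(\mu\psi_k)=\|\mu\psi_k\|^2\le\|\mu\|^2\le\frac{K+1}{\lambda_{\min}(H(\eta))}\le C_K.$$

Gaussian integration by parts gives $m=\mathbb E\nabla b=\sum_kc_kw_k^*$, where $c_k=\mathbb E[\psi_k/(K\phi'(b))]>0$. These expectations are finite because $1/\phi'(b)\le4e^{|b|}$. So every $m_i$ is nonzero, and Assumption 6.2 holds.

Finally, $(m_1,m_{K+1})=c_1(1,\eta)$. Let $\omega(t)=1/t$ and $\mu\in\mathcal M$. Test $\Lambda_\omega(\mu\psi_1)$ with $g=z_1\mathsf x_1+z_2\mathsf x_{K+1}$, where $z$ is admissible for $c_1(1,\eta)$. This gives
$$\Lambda_{1/t}(\mu\psi_1)\ge\kappa_{1/t}\big(c_1(1,\eta)\big)=\frac{2+\eta+\eta^{-1}}2\ge\frac1{2\eta}.\qquad∎$$
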